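# Constant-Factor Separation of Sensing and Actuation in LQG Control: A Pole–Zero Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal Linear-Quadratic-Gaussian (LQG) cost depends jointly on the sensors and on the actuators. We determine when the two can nevertheless be chosen separately. Consider a time-invariant plant started at rest, and measure all costs net of the one-step disturbance cost, which no design can affect. We prove that three properties are equivalent: (i) the LQG cost is within a constant factor of the larger of a Kalman filtering cost and the state-feedback cost; (ii) sensors can be selected without knowing the actuators, at a constant-factor loss; (iii) the transfer function from the disturbance to the cost output has no pole and no zero outside the closed unit disk. The constants depend on the plant, but not on the horizon, the sensors or the actuators, and the last two may be time-varying. If the state weight and the disturbance covariance are positive definite, (iii) says that no mode is exponentially unstable. When such a plant does have unstable modes, we show that, up to a constant factor, sensing and actuation interact only through them. For contractive dynamics with identity state weight and disturbance covariance, the square roots of the three total costs satisfy a triangle inequality, and the worst-case price of selecting sensors deterministically without knowing the actuators is exactly 4.

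## I. Introduction

A control system has a designer for its perception and a designer for its actuation, and they are often different people. The first evaluates sensors by the error of a Kalman filter, as if the actuators were ideal. The second evaluates actuators by a state-feedback cost, as if the sensors were ideal. The classical separation principle does not justify this division of labor. It separates the estimator from the controller after the hardware is fixed, and says nothing about choosing the hardware.

Tzoumas, Carlone, Pappas and Jadbabaie [1] made the difficulty explicit. They showed that the best sensors for LQG control minimize an estimation error weighted by matrices $\Theta_t$, which come from the control Riccati recursion and hence depend on the actuators. They called the resulting design *control-aware*, and found in simulations that it improves on a generic estimation criterion.

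This paper asks how much that knowledge of the actuators can be worth. Can sensors that are good for estimation, and actuators that are good for state feedback, be arbitrarily bad together? The answer depends only on the open-loop poles and zeros of the plant.

**Related work.** A first line of work is *sensor selection for given actuators*. The greedy guarantees of [1], [2] compare the selected set with the best one for the same $\Theta_t$, through an instance-dependent supermodularity ratio. No constant-factor polynomial-time algorithm exists in general unless P = NP [2], [3]. Those results concern how well a criterion can be optimized. Ours concern which criterion has to be optimized.

A second line is *joint sensor and actuator design*. The exact decomposition of the $\mathcal H_2$ cost in [4] contains an estimation term weighted by the optimal feedback gain, so it does not decouple the two choices. Joint designs are usually computed by local optimization [5], [6]. In flow control, placements for the estimation problem, the full-information problem and the output-feedback problem have been compared numerically [7], [8]. Siami and Jadbabaie [9] prove a separation theorem for weighted sensor and actuator schedules that approximate the Hankel singular values of the fully instrumented system. We know of no earlier characterization of the plants for which the LQG cost is uniformly comparable to the two one-sided costs.

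A third line supplies *our tools*. Unstable poles and non-minimum-phase zeros are classical sources of performance limits [10], [11], and our counterexamples use the familiar interpolation constraints they impose. The positive results adapt two ideas from the interpolation theory of Hardy spaces: truncation by an outer function, and analytic partitions of unity. They are found in the work of Bourgain [12] and of Kislyakov and Xu [13], [14], and Pisier [15] extended that theory to triangular matrices. Lemma 3 is a square-function construction in the style of McIntosh [16].

**Contributions.** We prove the following.

- For time-invariant plants, sensing and actuation separate up to a constant factor in the net cost if and only if the plant has no exponentially unstable pole and no non-minimum-phase zero. When this fails, every rule that picks sensors without seeing the actuators has unbounded loss (Theorem 1).
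- The constant is at most $18\pi^2$ for all plants, possibly time-varying, whose dynamics expand neither the disturbance covariance nor the state weight. For a team of copies of one agent that meets the pole–zero condition, it does not depend on the number of agents or on their relative weights (Theorem 2).
- For contractive dynamics with identity state weight and disturbance covariance, the best constant for the total cost is 4 (Theorem 3).
- For every time-invariant plant with positive definite state weight and disturbance covariance, only the restriction of $\Theta_t$ to the unstable modes is needed, up to a constant factor (Theorem 4).

All proofs are in the appendices.

**Notation.** We write $\|v\|_M^2=v^\top Mv$. For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, $\rho(\cdot)$ the spectral radius, and $^*$ the conjugate transpose. Square roots are positive semidefinite, and $\mathbb D$ is the open unit disk. Bold matrices act on signals stacked over time.

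## II. LQG Control with Selectable Sensors and Actuators

*a) Plant.* We consider
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad t=1,\dots,T,\qquad x_1=w_0,$$
where $x_t\in\mathbb R^n$, and $w_0,\dots,w_T$ are independent zero-mean Gaussian vectors with covariances $W_t\succeq0$. The state weights are $Q_t\succeq0$. We call the data $(A_t,W_t,Q_t)$ the *plant*. It is *time-invariant* if these data equal $(A,W,Q)$ for all $t$. This includes $W_0=W$, so a time-invariant plant is at rest at time $0$.

*b) Sensors and actuators.* A *sensor suite* $\mathcal S$ is a sequence $(C_t,V_t)$ with $V_t\succ0$. It produces $y_t=C_tx_t+v_t$, where the $v_t\sim\mathcal N(0,V_t)$ are independent of each other and of the disturbances. An *actuator suite* $\mathcal A$ is a sequence $(B_t,R_t)$ with $R_t\succ0$. The dimensions of $y_t$ and $u_t$ are arbitrary. Every active sensor set in the sense of [1] defines a suite, and so does every sensor schedule.

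*c) Control policies.* A policy is admissible if $u_t$ is a function of $y_1,\dots,y_t$. The *total cost* and the *net cost* are
$$h(\mathcal S,\mathcal A)=\min_u\sum_{t=1}^T\mathbb E\big[\|x_{t+1}\|_{Q_t}^2+\|u_t\|_{R_t}^2\big],\qquad g(\mathcal S,\mathcal A)=h(\mathcal S,\mathcal A)-h_0 .$$
Here $h_0=\sum_{t=1}^T\operatorname{tr}(Q_tW_t)$ is the cost of the disturbance that enters after each input is chosen.

Let $\Sigma_{t|t}$ be the Kalman error covariance, which depends only on $\mathcal S$. The control Riccati recursion depends only on $\mathcal A$. It starts from $N_{T+1}=0$ and reads
$$S_t=Q_t+N_{t+1},\quad \Theta_t=A_t^\top S_tB_t(R_t+B_t^\top S_tB_t)^{-1}B_t^\top S_tA_t,\quad N_t=A_t^\top S_tA_t-\Theta_t. \tag{1}$$

**Definition 1 (One-sided costs).** *The sensing cost and the actuation cost are*
$$g_{\rm sen}(\mathcal S)=\sum_{t=1}^T\operatorname{tr}(A_t^\top Q_tA_t\Sigma_{t|t}),\qquad g_{\rm act}(\mathcal A)=\sum_{t=1}^T\operatorname{tr}(N_tW_{t-1}).$$
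*Their total versions are $h_{\rm sen}=g_{\rm sen}+h_0$ and $h_{\rm act}=g_{\rm act}+h_0$.*

In words, $g_{\rm sen}$ is the net cost when every state can be actuated for free, and $g_{\rm act}$ is the net cost when the state is known exactly.

The classical LQG formula (see [1, Appendix B]) is
$$g(\mathcal S,\mathcal A)=g_{\rm act}(\mathcal A)+\sum_{t=1}^T\operatorname{tr}(\Theta_t\Sigma_{t|t}), \tag{2}$$
and a linear policy attains it. Both one-sided costs are lower bounds (Lemma 1):
$$\max\{g_{\rm sen}(\mathcal S),g_{\rm act}(\mathcal A)\}\le g(\mathcal S,\mathcal A). \tag{3}$$

**Problem 1 (Separation of sensing and actuation).** *Find the plants for which there is a constant $\Gamma\ge1$ such that*
$$g(\mathcal S,\mathcal A)\le\Gamma\max\{g_{\rm sen}(\mathcal S),g_{\rm act}(\mathcal A)\} \tag{4}$$
*for every horizon, every sensor suite and every actuator suite.*

The sum in (2) is bilinear in the two Riccati solutions, whereas the right side of (4) is linear in them. Bounding $\Theta_t$ and $\Sigma_{t|t}$ one at a time therefore cannot give (4).

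## III. Separate Sensing and Actuation Design

We first solve Problem 1 for time-invariant plants (Section III-A), and then derive a design procedure (Section III-B).

### A. Separability of sensing and actuation

For a time-invariant plant, define the rational matrix
$$G(\lambda)=Q^{1/2}A(I-\lambda A)^{-1}W^{1/2}. \tag{5}$$
This is the open-loop transfer function from the normalized disturbance to the cost output, in the delay variable $\lambda=1/z$. A *zero* of $G$ is a point, not a pole, where its rank is below its generic rank. Poles in $\mathbb D$ are the exponentially unstable ones. Zeros in $\mathbb D$ are the non-minimum-phase ones, and a zero at $\lambda=0$ is a delay.

**Theorem 1 (Separability of sensing and actuation).** *For a time-invariant plant, the following are equivalent.*

1. *(Separation) There is a constant $\Gamma$ such that (4) holds for all $T$, $\mathcal S$ and $\mathcal A$.*
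2. *(Actuator-blind selection) There is a constant $\Gamma'$ such that, for every $T$, every nonempty finite family $\mathfrak S$ of sensor suites has a member $\widehat{\mathcal S}$ with*
$$g(\widehat{\mathcal S},\mathcal A)\le\Gamma'\min_{\mathcal S\in\mathfrak S}g(\mathcal S,\mathcal A)\quad\text{for every actuator suite }\mathcal A.$$
3. *(Poles and zeros) $G$ has no pole and no zero in $\mathbb D$.*

*When these hold, any minimizer of $g_{\rm sen}$ serves as $\widehat{\mathcal S}$, with $\Gamma'=\Gamma$. When they fail, item 1 fails already for time-invariant suites, and item 2 fails already for families of two time-varying suites.*

Poles and zeros on the unit circle are allowed, with any multiplicity. If $Q\succ0$ and $W\succ0$, then item 3 is equivalent to $\rho(A)\le1$. Indeed, the power series of $G$ then has radius of convergence $1/\rho(A)$, and $\operatorname{rank}G=\operatorname{rank}A$ inside that radius.

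**Remark 1 (The two obstructions).** At an unstable pole, the penalties of a weak sensor and of a weak actuator multiply. At a non-minimum-phase zero, take a sensor that reads the cost output and an actuator that enters where the disturbance does. Each is nearly perfect on its own, but using them together requires a stable inverse of $G$. Theorem 1 says that there is no third obstruction.

**Remark 2 (Idea of the proof).** The optimal state-feedback controller can be written as a causal function of the disturbance. We drive it with an estimate of the disturbance instead. This estimate must predict the cost output almost as well as the Kalman filter does. Its covariance over the whole horizon must also be at most a constant times that of the true disturbance. The main work is to construct a causal estimate with both properties.

**Remark 3 (Other initial conditions).** Suppose the covariance of $x_1$ lies between $\beta^{-1}W$ and $\beta W$. The cost of a fixed linear policy or estimator is linear and monotone in the noise covariances. So $g$, $g_{\rm sen}$ and $g_{\rm act}$ each change by a factor of at most $\beta$, and (4) holds with $\beta^2\Gamma$.

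### B. Decoupled design

---
**Algorithm 1.** Separate sensing and actuation design.

**Input:** a plant, a horizon, finite families $\mathfrak S$ and $\mathfrak A$ of feasible suites, and an accuracy $r\ge1$.

1. Find $\widehat{\mathcal S}\in\mathfrak S$ with $g_{\rm sen}(\widehat{\mathcal S})\le r\min_{\mathfrak S}g_{\rm sen}$.
2. Independently, find $\widehat{\mathcal A}\in\mathfrak A$ with $g_{\rm act}(\widehat{\mathcal A})\le r\min_{\mathfrak A}g_{\rm act}$.
3. Return $\widehat{\mathcal S}$, $\widehat{\mathcal A}$ and their standard LQG controller.

---

**Corollary 1 (Performance of Algorithm 1).** *If the plant satisfies (4), then*
$$g(\widehat{\mathcal S},\widehat{\mathcal A})\le r\,\Gamma\min_{\mathfrak S\times\mathfrak A}g,$$
*and the same bound holds for $h$.*

The families can encode cardinality limits, budgets or scheduling rules. Sensing-constrained LQG control [1] is the case in which $\mathfrak A$ has one member. Steps 1 and 2 can still be computationally hard. The corollary transfers any guarantee for them to the joint problem.

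## IV. Performance Guarantees for Separate Design

We now bound the constant for large classes of plants (Section IV-A), and then treat unstable plants (Section IV-B).

### A. Dimension-free constants

**Definition 2 (Nonexpansive plant).** *A plant, possibly time-varying, is nonexpansive if*
$$A_tW_{t-1}A_t^\top\preceq W_t\quad(1\le t<T),\qquad A_t^\top Q_tA_t\preceq Q_{t-1}\quad(1<t\le T).$$

The two conditions use unrelated metrics. For example, a random walk ($A=I$) is nonexpansive for all constant $Q$ and $W$.

**Theorem 2 (Dimension-free separation).**

1. *Every nonexpansive plant satisfies (4) with $\Gamma=18\pi^2$.*
2. *Let $(A,W,Q)$ satisfy item 3 of Theorem 1. There is a constant $\Gamma$, depending only on $(A,W,Q)$, such that (4) holds for every team plant*
$$(I_N\otimes A,\ P_W\otimes W,\ P_Q\otimes Q),$$
*where $N\ge1$ and the $N\times N$ matrices $P_W,P_Q\succeq0$ are arbitrary.*

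In part 2, the sensors and the actuators may couple the agents in any way. We have not optimized the constants of Theorem 2. When the two metrics coincide, a different argument gives the exact constant.

**Theorem 3 (Triangle inequality and the factor 4).** *Let $Q_t=W_t=I$ and $\|A_t\|\le1$ for all $t$, including $W_0=I$. Then, for all suites,*
$$\sqrt{h(\mathcal S,\mathcal A)}\le\sqrt{h_{\rm sen}(\mathcal S)}+\sqrt{h_{\rm act}(\mathcal A)}. \tag{6}$$
*Consequently, Algorithm 1 attains a total cost at most $4r$ times the optimum.*

*No deterministic rule that selects a sensor suite without seeing the actuator suite guarantees a factor below 4. This holds even for a scalar random walk with two candidate time-varying sensors.*

Theorem 3 covers, for instance, consensus networks with doubly stochastic and possibly switching matrices, under identity weights and noise.

### B. Unstable plants

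For an unstable plant, some knowledge of the actuators is necessary. The next theorem identifies a part that suffices.

**Theorem 4 (Interaction through the unstable modes).** *Consider a time-invariant plant with $Q\succ0$ and $W\succ0$. Let $\Pi$ be the spectral projector of $A$ for the eigenvalues of modulus greater than 1. There is a constant $c$, depending only on the plant, such that for all $T$, $\mathcal S$ and $\mathcal A$,*
$$\frac{g}{c}\ \le\ g_{\rm sen}+g_{\rm act}+\sum_{t=1}^T\operatorname{tr}\big(\Pi^\top\Theta_t\Pi\,\Sigma_{t|t}\big)\ \le\ c\,g .$$

Thus selecting sensors with the weights $A^\top QA+\Pi^\top\Theta_t\Pi$ in place of $\Theta_t$ loses at most a factor $c^2$. If $\Pi$ has rank one, the sensor designer needs one number per time step from the actuator designer.

## V. Formation Control and Robot Navigation

The two applications in [1] are built from double integrators with positive definite $Q$ and $W$. Their spectral radius is 1, so Theorem 1 applies, with Remark 3 accounting for the initial covariance.

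In the formation-control application, the dynamics, noise and weights have the form of Theorem 2, part 2, in both the homogeneous and the heterogeneous setup. So, for a team started at rest, the worst-case advantage of actuator-aware sensing is bounded independently of the team size, the horizon, the sensor accuracies and the weight on any one agent.

This is consistent with the weaker performance of the log-determinant criterion reported in [1]. That criterion ignores the task weight $Q$ as well as the actuators, while $g_{\rm sen}$ ignores only the actuators.

## VI. Concluding Remarks

For time-invariant plants, we showed that the net LQG cost is determined up to a constant factor by two one-sided costs exactly when the plant has no unstable pole and no non-minimum-phase zero. The same condition decides whether sensors can be selected without knowing the actuators. We also gave dimension-free constants, a sharp constant in the isotropic contractive case, and a replacement for separation in unstable plants with positive definite weights.

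The guarantees compare LQG costs. They do not bound the ratio of the savings over open-loop operation. Two questions remain open: the best constant for nonexpansive plants, and an analogue of Theorem 4 for non-minimum-phase zeros.

## Appendix A: Preliminary Facts

### Stacked form

Write $w_{t-1}=W_{t-1}^{1/2}\xi_t$, where $\xi=(\xi_1,\dots,\xi_T)$ is standard Gaussian. Put $z_t=Q_t^{1/2}(A_tx_t+B_tu_t)$. Since $w_t$ is independent of $(x_t,u_t)$, the net cost of a policy is
$$\mathbb E\|z\|^2+\mathbb E\|\mathbf R^{1/2}u\|^2,\qquad \mathbf R=\operatorname{diag}(R_t).$$

Call a matrix *causal* if it is block lower triangular with respect to time, and *memoryless* if it is block diagonal. When several signals are stacked, their components are grouped by time.

Let $y^\circ$ be the measurements that would result from $u=0$. Then
$$z=\mathbf G\xi+\mathbf G_uu,\qquad y^\circ=\mathbf G_y\xi+v,$$
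with causal $\mathbf G,\mathbf G_u,\mathbf G_y$. The matrix $\mathbf G$ depends only on the plant:
$$\mathbf G_{t,s}=Q_t^{1/2}A_tA_{t-1}\cdots A_sW_{s-1}^{1/2},\qquad s\le t .$$
For a time-invariant plant, $\mathbf G$ is the causal Toeplitz matrix of the Taylor coefficients of $G$. Passing from a power series to this matrix preserves sums and products.

Let $\mathcal F_t$ be generated by $y^\circ_1,\dots,y^\circ_t$. Call a signal *adapted* if its component at time $t$ is $\mathcal F_t$-measurable. Because $y_t-y_t^\circ$ is a linear function of $u_1,\dots,u_{t-1}$, induction shows that the admissible inputs are exactly the adapted ones. With $\hat z_t=\mathbb E[(\mathbf G\xi)_t\mid\mathcal F_t]$, we have
$$g_{\rm sen}=\mathbb E\|\mathbf G\xi-\hat z\|^2 . \tag{7}$$

**Lemma 1.** *Inequality (3) holds.*

*Proof.* Equation (2) gives $g\ge g_{\rm act}$. For adapted $u$, the signal $-\mathbf G_uu$ is an adapted estimate of $\mathbf G\xi$ with error $z$. Hence $\mathbb E\|z\|^2\ge g_{\rm sen}$ by (7). ∎

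We use three classical facts.

**Fact 1 (von Neumann's inequality [17]).** *Let $\mathbf E$ be nilpotent with $\|\mathbf E\|\le1$. Let $f_1,\dots,f_m$ be analytic on $\mathbb D$, with $\sum_j|f_j|^2\le c$ there. Then the block column and the block row with entries $f_j(\mathbf E)$ both have norm at most $\sqrt c$.*

This form follows by compressing $f_j(rU)$, where $U$ is a unitary dilation of $\mathbf E$, and letting $r\uparrow1$.

**Fact 2 (Douglas [18]).** *If $XX^\top\preceq YY^\top$, then $X=YE$ for some $E$ with $\|E\|\le1$.*

**Fact 3 (Smith–McMillan form [19]).** *A square rational matrix of generic rank $d$ can be written as*
$$G=U_1\operatorname{diag}(e_1,\dots,e_d,0,\dots,0)\,U_2,$$
*where the $e_i$ are nonzero rational functions, and $U_1,U_2$ are polynomial matrices with polynomial inverses.*

### A causal estimate with bounded covariance

Signals and matrices may now be complex. We write $\operatorname{Cov}(\zeta)=\mathbb E\zeta\zeta^*$.

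**Lemma 2 (Causal truncation).** *Let $\operatorname{Cov}(\zeta)\preceq I$, and let $\hat\zeta$ be adapted and square integrable. There is an adapted $\tilde\zeta$ such that*
$$\operatorname{Cov}(\tilde\zeta)\preceq2I,\qquad \operatorname{Cov}(\zeta_t-\tilde\zeta_t)\preceq2\operatorname{Cov}(\zeta_t-\hat\zeta_t)\quad\text{for every }t .$$

*Proof.* Put $e=\zeta-\hat\zeta$ and $\mathbf\Omega=\operatorname{Cov}(e)$. Take a block Cholesky factorization
$$\mathbf O\mathbf O^*=I+\mathbf\Omega$$
with $\mathbf O$ causal. After multiplying $\mathbf O$ on the right by a memoryless unitary, we may assume that its diagonal blocks $O_t$ are positive definite. Define $\tilde\zeta=\mathbf O^{-1}\hat\zeta$, which is adapted.

We use $\operatorname{Cov}(a+b)\preceq2\operatorname{Cov}(a)+2\operatorname{Cov}(b)$ twice. First, $\operatorname{Cov}(\hat\zeta)\preceq2(I+\mathbf\Omega)$, so $\operatorname{Cov}(\tilde\zeta)\preceq2I$. Second, $\zeta-\tilde\zeta=(I-\mathbf O^{-1})\zeta+\mathbf O^{-1}e$, so
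$$\operatorname{Cov}(\zeta-\tilde\zeta)\preceq2(I-\mathbf O^{-1})(I-\mathbf O^{-1})^*+2\mathbf O^{-1}\mathbf\Omega\mathbf O^{-*}=2\big(2I-\mathbf O^{-1}-\mathbf O^{-*}\big).$$

The $t$-th diagonal block of the right side is $4(I-O_t^{-1})$. For $x>0$,
$$\frac{x^2-1}{2}-\Big(1-\frac1x\Big)=\frac{(x-1)^2(x+2)}{2x}\ge0,$$
so that block is at most $2(O_t^2-I)$. Finally, $O_t^2\preceq(\mathbf O\mathbf O^*)_{t,t}=I+\operatorname{Cov}(e_t)$. ∎

Lemma 2 preserves, within a factor 2, every error criterion with a memoryless weight. The next definition reduces the weight $\mathbf G$ to that case.

**Definition 3 (Memoryless model).** *A memoryless model of $\mathbf G$ with constant $\kappa>0$ consists of a memoryless matrix $\mathbf D$ and causal matrices $\mathbf\Phi,\mathbf\Psi,\mathbf L,\mathbf M$. The last four have norm at most $\sqrt\kappa$, and*
$$\mathbf L\mathbf G=\mathbf D\mathbf\Phi,\qquad \mathbf G\mathbf\Psi=\mathbf M\mathbf D,\qquad \mathbf G\mathbf\Psi\mathbf\Phi=\mathbf G. \tag{8}$$
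*The size and the norm of $\mathbf D$ are unrestricted. We write $\kappa(\mathbf G)$ for the infimum of the possible constants.*

**Proposition 1.** *If $\kappa(\mathbf G)<\infty$, then for all suites,*
$$\sqrt g\le\sqrt2\,\kappa(\mathbf G)\big(\sqrt{g_{\rm sen}}+\sqrt{g_{\rm act}}\big).$$
*In particular, $g\le8\kappa(\mathbf G)^2\max\{g_{\rm sen},g_{\rm act}\}$.*

*Proof.* Fix a model with constant $\kappa$. Put $\zeta=\kappa^{-1/2}\mathbf\Phi\xi$, so that $\operatorname{Cov}(\zeta)\preceq I$, and put $\hat\zeta_t=\mathbb E[\zeta_t\mid\mathcal F_t]$.

Since $\mathbf D$ is memoryless, $\mathbf D\hat\zeta$ is the best adapted estimate of $\mathbf D\zeta=\kappa^{-1/2}\mathbf L\mathbf G\xi$. Another adapted estimate is $\kappa^{-1/2}\mathbf L\hat z$. By (7),
$$\mathbb E\|\mathbf D(\zeta-\hat\zeta)\|^2\le\kappa^{-1}\mathbb E\|\mathbf L(\mathbf G\xi-\hat z)\|^2\le g_{\rm sen}.$$
Lemma 2 then gives an adapted $\tilde\zeta$ with $\operatorname{Cov}(\tilde\zeta)\preceq2I$ and $\mathbb E\|\mathbf D(\zeta-\tilde\zeta)\|^2\le2g_{\rm sen}$.

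Define the adapted signal $\tilde\xi=\kappa^{1/2}\mathbf\Psi\tilde\zeta$. By (8),
$$\mathbf G(\xi-\tilde\xi)=\kappa^{1/2}\mathbf G\mathbf\Psi(\zeta-\tilde\zeta)=\kappa^{1/2}\mathbf M\mathbf D(\zeta-\tilde\zeta).$$
Therefore
$$\operatorname{Cov}(\tilde\xi)\preceq2\kappa^2I,\qquad \mathbb E\|\mathbf G(\xi-\tilde\xi)\|^2\le2\kappa^2g_{\rm sen}. \tag{9}$$
As $\mathbf G$ and $\xi$ are real, replacing $\tilde\xi$ by its real part preserves (9).

The optimal state-feedback input has the form $u=\mathbf K\xi$ with $\mathbf K$ causal. Its net cost is
$$g_{\rm act}=\|\mathbf J\|_F^2,\qquad \mathbf J=\begin{bmatrix}\mathbf G+\mathbf G_u\mathbf K\\ \mathbf R^{1/2}\mathbf K\end{bmatrix}.$$
Apply instead the admissible input $u=\mathbf K\tilde\xi$. Then
$$\begin{bmatrix}z\\ \mathbf R^{1/2}u\end{bmatrix}=\mathbf J\tilde\xi+\begin{bmatrix}\mathbf G(\xi-\tilde\xi)\\0\end{bmatrix}.$$
By (9), the two terms have mean squares at most $2\kappa^2g_{\rm act}$ and $2\kappa^2g_{\rm sen}$. Use Minkowski's inequality and take the infimum over $\kappa$. ∎

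### Construction of memoryless models

**Lemma 3.** *Let $\mathbf E,\mathbf F$ be causal, with zero diagonal blocks and norms at most 1. Let $\mathbf H$ be memoryless with $\mathbf H\mathbf E=\mathbf F\mathbf H$. Then $\mathbf G=\mathbf H(I-\mathbf E)^{-1}$ satisfies $\kappa(\mathbf G)\le3\pi/2$.*

*Proof.* Fix $\delta>0$ and an integer $m$. For $|j|\le m$ and $\mu\in\mathbb D$, put $\tau_j=e^{j\delta}$ and $\sigma_j=\tau_j(1-\mu)$. Since $\operatorname{Re}\sigma_j>0$, the functions
$$p_j(\mu)=\sqrt{6\delta}\,\frac{\sigma_j^{1/2}}{(1+\sigma_j)^2},\qquad q_j(\mu)=\tau_j(1-\mu)\,p_j(\mu),\qquad \chi=\sum_jp_jq_j$$
are analytic on $\mathbb D$.

*Size.* With $s=|\sigma_j|$ we have $|1+\sigma_j|^2\ge1+s^2$. Hence
$$|p_j|^2\le\frac{6\delta\,s}{(1+s^2)^2},\qquad |q_j|^2\le\frac{6\delta\,s^3}{(1+s^2)^2}.$$
As functions of $\log s$, both $s/(1+s^2)^2$ and $s^3/(1+s^2)^2$ are unimodal, are bounded by 1, and have integral $\pi/4$. The numbers $\log|\sigma_j|$ have spacing $\delta$. So, throughout $\mathbb D$,
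$$\sum_j|p_j|^2\le\frac{3\pi}2+6\delta,\qquad \sum_j|q_j|^2\le\frac{3\pi}2+6\delta. \tag{10}$$

*Reconstruction.* The function $\chi$ is a Riemann sum for
$$\int_0^\infty\frac{6\sigma^2}{(1+\sigma)^4}\,\frac{d\tau}{\tau}=\left[\frac{\sigma^3+3\sigma^2}{(1+\sigma)^3}\right]_{\tau=0}^{\tau=\infty}=1,\qquad \sigma=\tau(1-\mu).$$
The integrand decays exponentially in $|\log\tau|$, uniformly for $\mu$ in compact subsets of $\mathbb D$. Thus $\chi\to1$ locally uniformly as $\delta\to0$ and $m\delta\to\infty$. Since $\mathbf E$ and $\mathbf F$ are nilpotent, $\chi(\mathbf E)\to I$ and $\chi(\mathbf F)\to I$.

*The model.* Set $\mathbf D=\operatorname{diag}_j(\tau_j\mathbf H)$ and
$$\mathbf\Phi=\operatorname{col}_j\,p_j(\mathbf E),\qquad \mathbf\Psi=\chi(\mathbf E)^{-1}\operatorname{row}_j\,q_j(\mathbf E),$$
$$\mathbf L=\operatorname{col}_j\,q_j(\mathbf F),\qquad \mathbf M=\chi(\mathbf F)^{-1}\operatorname{row}_j\,p_j(\mathbf F).$$
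These are causal, and $\mathbf\Psi\mathbf\Phi=I$. We have $\mathbf Hf(\mathbf E)=f(\mathbf F)\mathbf H$ for every $f$ analytic at $0$. Therefore
$$q_j(\mathbf F)\,\mathbf G=\tau_j\mathbf H\,p_j(\mathbf E),\qquad \mathbf G\,\chi(\mathbf E)^{-1}q_j(\mathbf E)=\chi(\mathbf F)^{-1}p_j(\mathbf F)\,\tau_j\mathbf H,$$
which gives (8). By Fact 1 and (10), each of the four squared norms has upper limit at most $3\pi/2$. ∎

**Lemma 4.** *If $G$ has no pole and no zero in $\mathbb D$, then $\kappa(\mathbf G)$ is bounded independently of $T$.*

*Proof.* We first treat scalar functions, and then matrices.

*a) Scalar functions.* Let $\mathbf Z$ be the $T\times T$ delay matrix, and let $f$ be an invertible polynomial in $\mathbf Z$. Call a model of $f$ *commutative* if it has the following form. The matrix $\mathbf D$ is $\operatorname{diag}_j(\tau_jI)$ with nonzero scalars $\tau_j$. The entries $\Phi_j,\Psi_j,L_j,M_j$ of the four other matrices are polynomials in $\mathbf Z$. They satisfy
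$$L_jf=\tau_j\Phi_j,\qquad f\Psi_j=\tau_jM_j,\qquad \sum_j\Psi_j\Phi_j=I .$$
These relations imply $\sum_jM_jL_j=I$.

For $|\omega|\le1$, Lemma 3 with $\mathbf E=\mathbf F=\omega\mathbf Z$ and $\mathbf H=I$ gives commutative models of $(I-\omega\mathbf Z)^{-1}$. Their constants can be taken arbitrarily close to $3\pi/2$. Two operations preserve commutative models.

- *Inversion.* Exchange $\Phi_j$ with $L_j$, exchange $\Psi_j$ with $M_j$, and replace $\tau_j$ by $1/\tau_j$. This gives a model of $f^{-1}$ with the same constant.
- *Multiplication.* Given models of $f$ and $f'$, index by pairs $(j,k)$. Use $\tau_j\tau_k'$, $\Phi_j\Phi_k'$, $\Psi_j\Psi_k'$, $L_jL_k'$ and $M_jM_k'$. The relations for $ff'$ hold by commutativity. The constants multiply, because
$$\sum_{j,k}(\Phi_j\Phi'_k)^*\Phi_j\Phi'_k=\sum_k\Phi_k'^*\Big(\sum_j\Phi_j^*\Phi_j\Big)\Phi'_k\preceq\kappa\kappa'I,$$
and likewise for the other column and the two rows.

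A rational function with no pole and no zero in $\mathbb D$ has the form $e(\lambda)=a\prod_{k=1}^p(1-\omega_k\lambda)^{\pm1}$, with $a\ne0$ and $|\omega_k|\le1$. Absorbing $a$ into $\mathbf D$ gives
$$\kappa\big(e(\mathbf Z)\big)\le(3\pi/2)^p . \tag{11}$$

*b) Matrices.* Write $G=U_1\Delta U_2$ by Fact 3. Since $U_1$ and $U_2$ are invertible at every point, the nonzero entries $e_i$ of $\Delta$ have no pole and no zero in $\mathbb D$. A zero entry has a model with constant 1, and a direct sum of models has the largest of their constants. So (11) bounds $\kappa(\mathbf\Delta)$ independently of $T$.

If $(\mathbf D,\mathbf\Phi,\mathbf\Psi,\mathbf L,\mathbf M)$ is a model of $\mathbf\Delta$, then
$$(\mathbf D,\ \mathbf\Phi\mathbf U_2,\ \mathbf U_2^{-1}\mathbf\Psi,\ \mathbf L\mathbf U_1^{-1},\ \mathbf U_1\mathbf M)$$
satisfies (8) for $\mathbf G=\mathbf U_1\mathbf\Delta\mathbf U_2$. The norm of each $\mathbf U_i^{\pm1}$ is at most the sum of the norms of the coefficients of the polynomial $U_i^{\pm1}$, which does not depend on $T$. ∎

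## Appendix B: Proof of Theorem 1 and Corollary 1

**Item 3 implies item 1.** Combine Lemma 4 with Proposition 1.

**Item 1 implies item 2, and proof of Corollary 1.** For any feasible $\mathcal S$ and $\mathcal A$, inequalities (4) and (3) give
$$g(\widehat{\mathcal S},\widehat{\mathcal A})\le\Gamma\max\{g_{\rm sen}(\widehat{\mathcal S}),g_{\rm act}(\widehat{\mathcal A})\}\le r\Gamma\max\{g_{\rm sen}(\mathcal S),g_{\rm act}(\mathcal A)\}\le r\Gamma\,g(\mathcal S,\mathcal A).$$
Adding $h_0$ gives the bound for $h$. For item 2, take $r=1$ and $\mathfrak A=\{\mathcal A\}$, and note that $\widehat{\mathcal S}$ does not depend on $\mathcal A$.

**Item 2 implies item 1.** Fix $T$, $\mathcal S$, $\mathcal A$ and $\delta>0$. Call $(C,V)=(I,\delta I)$ and $(B,R)=(I,\delta I)$ *nearly ideal*. On the horizon $2T+1$, let block 1 be the first $T$ steps and block 2 the last $T$ steps. For $i=1,2$, let $\mathcal S_i$ and $\mathcal A_i$ copy $\mathcal S$ and $\mathcal A$ on block $i$, and be nearly ideal at all other times.

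We have $g(\mathcal S_i,\mathcal A_i)\ge g(\mathcal S,\mathcal A)$ for both $i$. For $i=1$, drop the costs after time $T$. For $i=2$, keep only the terms of (2) in block 2. There $N_t$ and $\Theta_t$ are those of $\mathcal A$. The covariances are at least those of $\mathcal S$, since $\Sigma_{T+2|T+1}\succeq W$ and the Kalman recursion is monotone.

For the crossed pair $(\mathcal S_{3-i},\mathcal A_i)$, use the following linear policy.

- On block $i$, apply the optimal $T$-step state-feedback gains of $\mathcal A$ to $y_t$.
- At time $T+1$, apply $u=-Ay$.
- On the other block, apply $u_t=-A\hat x_t$, where $\hat x_t$ is the Kalman estimate for $\mathcal S$, initialized with mean zero and covariance $W$.

The gains do not depend on $\delta$, so the cost is continuous in $\delta$. At $\delta=0$ the middle step has zero net cost and returns the plant to rest. The two blocks then cost $g_{\rm act}(\mathcal A)$ and $g_{\rm sen}(\mathcal S)$.

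Apply item 2 to $\{\mathcal S_1,\mathcal S_2\}$, and test the chosen $\mathcal S_i$ against $\mathcal A_i$. As $\delta\to0$,
$$g(\mathcal S,\mathcal A)\le g(\mathcal S_i,\mathcal A_i)\le\Gamma'g(\mathcal S_{3-i},\mathcal A_i)\le\Gamma'\big(g_{\rm sen}(\mathcal S)+g_{\rm act}(\mathcal A)+o(1)\big).$$
So (4) holds with $\Gamma=\max\{1,2\Gamma'\}$. Only two-member families were used.

**Item 1 implies item 3.** We use only time-invariant suites with $R=V=\varepsilon I$. The matrices $\mathbf G_u$ and $\mathbf G_y$ are then Toeplitz, with symbols
$$G_u(\lambda)=Q^{1/2}(I-\lambda A)^{-1}B,\qquad G_y(\lambda)=C(I-\lambda A)^{-1}W^{1/2}.$$
For a power series $F=\sum_jF_j\lambda^j$, put $\|F\|_2^2=\sum_j\|F_j\|_F^2$. If this is finite, then $F$ is analytic on $\mathbb D$ and
$$\|F(\lambda)\|_F\le\|F\|_2\,(1-|\lambda|^2)^{-1/2}. \tag{12}$$

**Lemma 5 (Time averaging).** *Suppose such suites satisfy $g\le cT$ for every horizon $T$. Then there is a matrix power series $k$ with*
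$$\varepsilon^2\|k\|_2^2\le c,\qquad \|G+G_ukG_y\|_2^2\le c .$$

*Proof.* Let $u=\mathbf Ky^\circ$ be the optimal linear policy at horizon $T$. Keeping the contribution of $\xi$ to $z$, and that of $v$ to the input cost, gives
$$\|\mathbf G+\mathbf G_u\mathbf K\mathbf G_y\|_F^2+\varepsilon^2\|\mathbf K\|_F^2\le cT. \tag{13}$$

For a causal $\mathbf X$, define $\langle\mathbf X\rangle_j=T^{-1}\sum_{s=1}^{T-j}\mathbf X_{s+j,s}$. By Cauchy–Schwarz,
$$\sum_j\|\langle\mathbf X\rangle_j\|_F^2\le\|\mathbf X\|_F^2/T. \tag{14}$$
So each $\langle\mathbf K\rangle_j$ is bounded in $T$. Along a subsequence of horizons, $\langle\mathbf K\rangle_j$ converges to some $k_j$ for every $j$.

Now
$$\langle\mathbf G_u\mathbf K\mathbf G_y\rangle_j=\sum_{a+b+d=j}(G_u)_a\Big[\frac1T\sum_{s=1}^{T-j}\mathbf K_{s+d+b,\,s+d}\Big](G_y)_d .$$
The bracket differs from $\langle\mathbf K\rangle_b$ by at most $j$ terms, each of norm at most $\|\mathbf K\|_F/T=O(T^{-1/2})$. Also $\langle\mathbf G\rangle_j\to G_j$. Hence $\langle\mathbf G+\mathbf G_u\mathbf K\mathbf G_y\rangle_j$ converges to the $j$-th coefficient of $G+G_ukG_y$. Both bounds follow from (13), (14) and Fatou's lemma. ∎

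Assume (4). Below, $c_1$ and $c_2$ are constants that do not depend on $\varepsilon$ or $T$.

*a) There is no pole in $\mathbb D$.* Take $B=C=I$. Estimating $x_t$ by $y_t$ gives $g_{\rm sen}\le T\varepsilon\operatorname{tr}(A^\top QA)$. The feedback $u_t=-Ax_t$ gives $g_{\rm act}\le T\varepsilon\operatorname{tr}(AWA^\top)$. So Lemma 5 applies with $c=c_1\varepsilon$. It yields $k$ with $\|k\|_2^2\le c_1/\varepsilon$, such that the meromorphic function $G+G_ukG_y$ is analytic on $\mathbb D$.

Suppose $G$ has a pole of order $m$ at $\lambda_0\in\mathbb D$. Define
$$\ell(F)=\oint(\lambda-\lambda_0)^{m-1}F(\lambda)\,d\lambda,$$
over a fixed small circle in $\mathbb D$ around $\lambda_0$ that encloses or meets no other pole of $G$, $G_u$ or $G_y$. Then $\ell(G)\ne0$, while $\ell(G+G_ukG_y)=0$. By (12),
$$\|\ell(G)\|=\|\ell(G_ukG_y)\|\le c_2\,\varepsilon^{-1/2}.$$
This fails for large $\varepsilon$.

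*b) There is no zero in $\mathbb D$.* Take $B=AW^{1/2}$ and $C=Q^{1/2}A$, so that $G_u=G_y=G$. Estimating $\mathbf G\xi$ by $y^\circ$ gives $g_{\rm sen}\le nT\varepsilon$. The feedback $u_t=-(W^{1/2})^\dagger x_t$, where $\dagger$ denotes the pseudoinverse, keeps $x_t=w_{t-1}$ and $z=0$. It gives $g_{\rm act}\le nT\varepsilon$. So Lemma 5 yields $k$, analytic on $\mathbb D$, with $\|G+GkG\|_2^2\le c_1\varepsilon$.

Suppose $G$ has a zero $\lambda_0\in\mathbb D$. In Fact 3, some $e_i$ then vanishes at $\lambda_0$, to an order $m\ge1$. Let $\ell(F)$ be the $m$-th Taylor coefficient at $\lambda_0$ of $(U_1^{-1}FU_2^{-1})_{ii}$. Then $\ell(G)\ne0$. On the other hand,
$$(U_1^{-1}GkG\,U_2^{-1})_{ii}=e_i^2\,(U_2kU_1)_{ii}$$
vanishes to order at least $2m>m$, so $\ell(GkG)=0$. By (12) and Cauchy's estimate,
$$|\ell(G)|=|\ell(G+GkG)|\le c_2\,\varepsilon^{1/2}.$$
This fails for small $\varepsilon$. The proof of Theorem 1 is complete. ∎

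## Appendix C: Proof of Theorem 2

*Part 1.* By Fact 2, there are matrices $E_t$ and $F_t$ of norm at most 1 with
$$A_tW_{t-1}^{1/2}=W_t^{1/2}E_t,\qquad Q_t^{1/2}A_t=F_tQ_{t-1}^{1/2}.$$
Let $\mathbf H$ be memoryless with blocks $H_t=Q_t^{1/2}A_tW_{t-1}^{1/2}$. Let $\mathbf E$ and $\mathbf F$ have the blocks $E_t$ and $F_{t+1}$, respectively, in position $(t+1,t)$, and zeros elsewhere. Both have norm at most 1.

We have $\mathbf G_{t,s}=H_tE_{t-1}\cdots E_s$, so $\mathbf G=\mathbf H(I-\mathbf E)^{-1}$. Also $H_{t+1}E_t=\mathbf G_{t+1,t}=F_{t+1}H_t$, so $\mathbf H\mathbf E=\mathbf F\mathbf H$. Lemma 3 and Proposition 1 give $\Gamma=8(3\pi/2)^2=18\pi^2$.

*Part 2.* Up to the ordering of coordinates, the stacked matrix of the team is $P\otimes\mathbf G$, where $P=P_Q^{1/2}P_W^{1/2}$. From a model of $\mathbf G$, form
$$(P\otimes\mathbf D,\ I_N\otimes\mathbf\Phi,\ I_N\otimes\mathbf\Psi,\ I_N\otimes\mathbf L,\ I_N\otimes\mathbf M).$$
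This is a model of $P\otimes\mathbf G$ with the same constant. Apply Lemma 4 and Proposition 1. ∎

## Appendix D: Proof of Theorem 3

*a) The interaction term.* Write
$$X_t=N_t,\qquad X_t^+=A_t^\top N_{t+1}A_t,\qquad Y_t=\Sigma_{t|t},\qquad Y_{t+1}^-=A_tY_tA_t^\top,\qquad Y_1^-=0 .$$
By (1), $\Theta_t=A_t^\top A_t+X_t^+-X_t\succeq0$. Together with $\|A_t\|\le1$ and the Kalman recursion, this gives
$$X_t^+-X_t\succeq-I,\qquad Y_t-Y_t^-\preceq I. \tag{15}$$
By (2),
$$h=g_{\rm act}+h_{\rm sen}+\Lambda,\qquad \Lambda=\sum_{t=1}^T\operatorname{tr}\big[(X_t^+-X_t)Y_t\big]. \tag{16}$$

*b) A potential.* Fix $\gamma>0$, and define
$$f(X,Y)=\max_{Z\succeq Y}\Big[\operatorname{tr}(XZ)-\frac{\operatorname{tr}Z^2}{2\gamma}\Big].$$
Split $\gamma X_t-Y_t$ into its positive and negative parts:
$$\gamma X_t-Y_t=\phi_t-\gamma\psi_t,\qquad \phi_t,\psi_t\succeq0,\qquad \phi_t\psi_t=0.$$
Compressing this identity to the ranges of $\phi_t$ and $\psi_t$ shows that
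$$\operatorname{tr}\phi_t\le\gamma\operatorname{tr}X_t,\qquad \operatorname{tr}\psi_t\le\gamma^{-1}\operatorname{tr}Y_t. \tag{17}$$

Put $Z_t=Y_t+\phi_t=\gamma(X_t+\psi_t)$. For any $Y$ and any $Z\succeq Y$,
$$\operatorname{tr}(X_tZ)-\frac{\operatorname{tr}Z^2}{2\gamma}=\frac{\operatorname{tr}Z_t^2-\operatorname{tr}(Z-Z_t)^2}{2\gamma}-\operatorname{tr}(\psi_tZ)\le\frac{\operatorname{tr}Z_t^2}{2\gamma}-\operatorname{tr}(\psi_tY). \tag{18}$$
Equality holds for $Y=Y_t$ and $Z=Z_t$. Hence $Z_t$ attains $f(X_t,Y_t)$.

*c) One time step.* First, (18) with $Y=Y_t^-$, together with (15), gives
$$f(X_t,Y_t)\ge f(X_t,Y_t^-)-\operatorname{tr}\psi_t .$$
Second, using $Z_t$ as a candidate for $f(X_t^+,Y_t)$, together with (15), gives
$$f(X_t^+,Y_t)\ge f(X_t,Y_t)+\operatorname{tr}\big[(X_t^+-X_t)Y_t\big]-\operatorname{tr}\phi_t .$$
Third, if $Z\succeq Y_t$, then $A_tZA_t^\top\succeq Y_{t+1}^-$ and $\|A_tZA_t^\top\|_F\le\|Z\|_F$. Therefore
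$$f(X_{t+1},Y_{t+1}^-)\ge f(X_t^+,Y_t).$$

*d) Summation.* Add the three inequalities over $t=1,\dots,T$. The boundary values satisfy $f(X_{T+1},Y_{T+1}^-)\le0\le f(X_1,Y_1^-)$, because $X_{T+1}=0$ and $Y_1^-=0$. By (17) and (15),
$$\Lambda\le\gamma\sum_t\operatorname{tr}X_t+\gamma^{-1}\sum_t\big(n+\operatorname{tr}Y_t^-\big)\le\gamma\,g_{\rm act}+\gamma^{-1}h_{\rm sen}.$$
Taking the infimum over $\gamma$ and using (16), we get $h\le(\sqrt{g_{\rm act}}+\sqrt{h_{\rm sen}})^2$. This implies (6), and hence $h\le4\max\{h_{\rm sen},h_{\rm act}\}$. The proof of Corollary 1, applied to total costs, gives the factor $4r$.

*e) Optimality of 4.* Let $n=1$, $A=Q=W=1$ and $T=2mL$, and divide time into $2m$ blocks of length $L$. The *odd* sensor has $C_t=1$ on odd blocks and $C_t=0$ on even blocks. The *even* sensor is the reverse. Define odd and even actuators in the same way through $B_t$, and take $V_t=R_t=\delta$.

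Suppose the sensor and the actuator have the same parity. Use $u_t=-y_t$ on their active blocks, and $u_t=0$ elsewhere. As $\delta\to0$, the active blocks have zero net cost, and the $i$-th step of an inactive block costs $i$. So
$$h\le\tfrac12mL(L+1)+2mL+o(1).$$

Suppose they have opposite parity. There are at least $m-1$ disjoint pairs made of a block without sensing followed by a block without actuation. Every input that acts on the state up to the end of such a pair is independent of the disturbances $\xi_t$ that enter during the pair. So $\mathbb Ez_t^2\ge i$ at its $i$-th step, and
$$h\ge(m-1)L(2L+1).$$

Whichever sensor a rule selects, pair it with the actuator of opposite parity. The other sensor is then better by at least the ratio of these two bounds. That ratio tends to 4 as $\delta\to0$ and then $m,L\to\infty$. ∎

## Appendix E: Proof of Theorem 4

All quantities in the statement are invariant under a change of state coordinates. So assume $A=\operatorname{diag}(A_s,A_u)$ and $\Pi=\operatorname{diag}(0,I)$, with $\rho(A_s)\le1$. A superscript $s$ denotes the upper left block of a matrix. Define the seminorm
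$$\nu(P)=\Big(\sum_t\big\|\Theta_t^{1/2}P\,\Sigma_{t|t}^{1/2}\big\|_F^2\Big)^{1/2}.$$
Then $g=g_{\rm act}+\nu(I)^2$, and the sum in the theorem is $\nu(\Pi)^2$. We claim that, for some $c_0$ depending only on the plant,
$$\nu(I-\Pi)^2=\sum_t\operatorname{tr}(\Theta_t^s\Sigma_{t|t}^s)\le c_0\max\{g_{\rm sen},g_{\rm act}\}. \tag{19}$$
This is trivial if $A_s$ is empty. Otherwise, we realize the two blocks by suites for the reduced plant $(A_s,W^s,Q^s)$.

*a) Sensors.* Since $W\succ0$,
$$0\prec\Sigma^s_{t|t}\preceq\Sigma^s_{t|t-1}=A_s\Sigma^s_{t-1|t-1}A_s^\top+W^s,$$
with $\Sigma_{0|0}=0$. Take $V_t'=I$ and
$$C_t'=\big[(\Sigma^s_{t|t})^{-1}-(\Sigma^s_{t|t-1})^{-1}\big]^{1/2}.$$
By induction, the Kalman covariance of the reduced plant is $\Sigma_{t|t}^s$.

*b) Actuators.* Put $\bar S_t=(S_t^{-1}+B_tR_t^{-1}B_t^\top)^{-1}$, which is defined because $Q\succ0$. Then $0\prec\bar S_t\preceq S_t$, and (1) becomes
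$$N_t=A^\top\bar S_tA,\qquad \Theta_t=A^\top(S_t-\bar S_t)A .$$
Take $R_t'=I$ and
$$B_t'=\big[(\bar S^s_t)^{-1}-(S_t^s)^{-1}\big]^{1/2}.$$
By backward induction, the Riccati matrices of the reduced plant are $S_t^s$, $N_t^s$ and $\Theta_t^s$.

*c) Comparison.* The reduced plant satisfies item 3 of Theorem 1. By (2) and (4) for that plant, the left side of (19) is at most a constant times the larger of its two one-sided costs. These satisfy
$$\sum_t\operatorname{tr}\big[Q^s(A\Sigma_{t|t}A^\top)^s\big]\le\|Q\|\,\|Q^{-1}\|\,g_{\rm sen},\qquad \sum_t\operatorname{tr}(N_t^sW^s)\le\|W\|\,\|W^{-1}\|\,g_{\rm act}.$$
This proves (19).

Finally, the triangle inequality for $\nu$, with (19) and (3), gives
$$g\le g_{\rm act}+2\nu(\Pi)^2+2c_0\max\{g_{\rm sen},g_{\rm act}\},\qquad \nu(\Pi)^2\le2(1+c_0)\,g .$$
The theorem follows with $c=4+2c_0$. ∎
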